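\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[numbers, square]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\OP}{O_{\mathbb P}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\toP}{\xrightarrow{\mathbb P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\svec}{svec}

\title{A Short Proof of the Bayesian--Conformal Width Comparison for Quadratic Next Generation Reservoir Computing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Next Generation Reservoir Computing (NGRC) forecasts by ridge regression on polynomial features, and the dependence among these features complicates the analysis of its prediction intervals. Popa, Basu, and Wells recently determined the widths of Bayesian and split-conformal intervals for quadratic NGRC features in proportional dimension. We give a simpler proof of their theorem. Conditionally on the features, a forecast residual is exactly Gaussian, and its variance is a quadratic form of the same kind as the Bayesian predictive variance. Both widths then follow from the Gaussian Poincar\'e inequality and Chebyshev's inequality. The proof uses no Stein's method, covering net, empirical-process bound, or random-matrix limit theorem. It also sharpens the result: with $n$ fitting and $m$ calibration observations, the error in the conformal width drops from order $n^{-1/4}+m^{-1/2}$ to order $n^{-1/2}+m^{-1/2}$.
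\end{abstract}

\section{Introduction}\label{sec:intro}

A forecast of a nonlinear dynamical system is most useful when it comes with a statement of its likely error. In next generation reservoir computing (NGRC), the forecast is a ridge regression on polynomials in past observations \cite{Gauthier2021}. A prediction interval can be obtained from the Bayesian interpretation of the ridge penalty, or by conformal calibration on held-out residuals. When the number of features is comparable to the sample size, these two intervals can have different widths even in the limit.

Popa, Basu, and Wells \cite{PBW2026} quantified this difference. Their main result for NGRC, the quadratic-NGRC width approximation \cite[Theorem~3]{PBW2026}, expresses both widths through traces of the ridge resolvent and gives their limits for isotropic features. Most of the work concerns the conformal width. Their proof fixes the fitted readout, which makes a new residual a quadratic polynomial in Gaussian variables, and then establishes a quantitative central limit theorem for that polynomial. To our knowledge, it is the only earlier proof.

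We prove the same theorem, under the same assumptions, by fixing the features instead. First, the readout error is a Gaussian vector given the training design. A residual with a given feature vector $r$ is therefore exactly Gaussian, with a variance of the form $\sigma^2+r^\top Cr$. The Bayesian predictive variance has the form $\sigma^2+r^\top Mr$, so a single variance bound for quadratic forms serves both intervals.

Second, the calibration residuals share one readout error, but this dependence is weak. The observation noise makes the conditional distribution function of a residual Lipschitz in the readout error, and the Gaussian Poincar\'e inequality bounds its fluctuation. This also improves the error term in the conformal width.

Third, the isotropic limits require the resolvent only at positive penalties. There they follow from a monotone scalar equation, which we derive directly.

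\section{Background}\label{sec:background}

Three lines of work bear on our argument: interval widths for high-dimensional linear predictors, the distribution of random projections, and resolvent methods for dependent features.

\subsection{Bayesian and Conformal Interval Widths}

Burnaev and Vovk \cite{BurnaevVovk2014} compared Bayesian and conformal ridge intervals in fixed dimension. In proportional dimension, Dobriban and Wager \cite{DobribanWager2018} computed the ridge prediction risk under random effects, and Steinberger and Leeb \cite{SteinbergerLeeb2016} found the limiting length of leave-one-out prediction intervals. The latter paper controls empirical quantiles through second moments of indicator averages, a standard device that we also use.

The proof of \cite[Theorem~3]{PBW2026} has six ingredients:
\begin{enumerate}
\item[(a)] a variance bound for quadratic forms in the features;
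\item[(b)] concentration of the realized prediction risk;
\item[(c)] a covering-net and union bound for the operator norm of the quadratic part of the readout error;
\item[(d)] a Kolmogorov-distance bound for Gaussian polynomials, obtained by integration by parts and Stein's equation;
\item[(e)] the Dvoretzky--Kiefer--Wolfowitz--Massart inequality;
\item[(f)] a Marchenko--Pastur theorem for vectors with dependent coordinates \cite{Yaskov2016}.
\end{enumerate}
We keep (a), whose short proof we reproduce, and we start from the same formula for the readout error. One elementary lemma replaces (b)--(e), and a direct calculation replaces (f).

\subsection{Random Projections and Gaussian Scale Mixtures}

The principle that a random projection of a high-dimensional vector is close to a Gaussian scale mixture goes back to Sudakov \cite{Sudakov1978}; see also Diaconis and Freedman \cite{DiaconisFreedman1984}. Bobkov, Chistyakov, and G\"otze obtain rates by applying the spherical Poincar\'e inequality in the direction of projection \cite{BCG2018} and by comparing the resulting mixtures with a normal law \cite{BCG2019}. Reeves \cite{Reeves2017} treats Gaussian projections by first adding Gaussian noise. Lemma~\ref{lem:radius} below adapts these ideas and is proved from scratch. Our contribution is to observe that the ridge error can serve as the random direction, and that the regression noise already supplies the smoothing.

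\subsection{Resolvent Methods for Dependent Features}

Concentration of quadratic forms is known to imply the Marchenko--Pastur law \cite{BaiZhou2008,Yaskov2016}. Our trace calculation is the classical leave-one-out argument, in a form close to that of Yaskov \cite{Yaskov2015}. Restricting it to positive penalties removes the need for complex arguments, martingale concentration, and the Stieltjes continuity theorem.

\section{Method}\label{sec:method}

This section fixes the model and the two intervals, all as in \cite{PBW2026}. The penalty $\lambda>0$, the known noise level $\sigma>0$, and the miscoverage level $\alpha\in(0,1)$ do not vary with $n$. Let $\Phi$ be the standard normal distribution function, and put $\Psi=2\Phi-1$ and $z=\Psi^{-1}(1-\alpha)$.

\subsection{Quadratic NGRC Forecasting}\label{subsec:model}

For a delay vector $G\sim N(0,I_d)$, let
\[
\phi_d(G)=
\begin{pmatrix}
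G\\
\svec\{(GG^\top-I_d)/\sqrt2\}
\end{pmatrix}
\in\mathbb R^p,
\qquad p=\frac{d(d+3)}2 .
\]
Here $\svec$ lists the upper triangle of a symmetric matrix with the off-diagonal entries multiplied by $\sqrt2$, so that $\|\svec B\|=\|B\|_{\mathrm F}$. The coordinates $G_j$, $(G_j^2-1)/\sqrt2$, and $G_jG_k$ for $j<k$ are orthonormal in $L^2$. Hence the feature vector
\[
r=\Sigma^{1/2}\phi_d(G),\qquad \|\Sigma\|_{\op}\le L,
\]
satisfies $\E rr^\top=\Sigma$. The positive semidefinite matrix $\Sigma$ may depend on $p$, while $L$ does not.

The $n$ rows of the design $R$, the calibration features $r_1,\dots,r_m$, and the test feature $r_*$ are copies of $r$. The training responses are $y=Rw_0+\varepsilon$ and the calibration responses are $r_i^\top w_0+\nu_i$, where
\[
w_0\sim N\Bigl(0,\frac{s_p^2}{p}I_p\Bigr),\qquad
\varepsilon\sim N(0,\sigma^2I_n),\qquad
\nu_i\sim N(0,\sigma^2),\qquad
\sup_p s_p^2<\infty .
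\]
All feature vectors, all noises, and $w_0$ are mutually independent. The ridge readout is
\[
\widehat w=\frac1nAR^\top y,\qquad
A=(S+\lambda I_p)^{-1},\qquad
S=\frac1nR^\top R .
\]

\subsection{Uncertainty Quantification at the Readout Layer}

Both intervals are centered at $r_*^\top\widehat w$. Write $e=w_0-\widehat w$, so that the calibration scores are $\Delta_i=|r_i^\top e+\nu_i|$. Order them as $\Delta_{(1)}\le\dots\le\Delta_{(m)}$ and set $\Delta_{(m+1)}=\infty$. The Bayesian and split-conformal widths are
\[
W_{B,n}(r_*)=2z\sqrt{\sigma^2+\frac{\sigma^2}{n}r_*^\top Ar_*},
\qquad
W_{C,n}=2\Delta_{(k_m)},
\qquad
k_m=\lceil(m+1)(1-\alpha)\rceil .
\]

\section{Theory}\label{sec:theory}

We begin with a finite-sample bound on the conformal radius that makes no reference to polynomial features. We then state the width theorem, followed by a consequence of the same bound for Gaussian features.

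\subsection{The Conformal Radius Under a Gaussian Scale Mixture}

\begin{lemma}[Conformal radius]\label{lem:radius}
Let $e\sim N(b,C)$, let $r_1,\dots,r_m$ be identically distributed with $\|\E r_1r_1^\top\|_{\op}\le L$, and let $\nu_1,\dots,\nu_m\sim N(0,\sigma^2)$, all mutually independent. Put $\Delta_i=|r_i^\top e+\nu_i|$. Suppose that $r_1^\top e+\nu_1$ has the law of $\sqrt U\,Z$, where $U\ge\sigma^2$ has finite variance and is independent of $Z\sim N(0,1)$. Define
\[
v=\E U,\qquad
\delta=\frac1{\sqrt m}+\frac{\sqrt{L\|C\|_{\op}}}{\sigma}+\frac{\Var(U)}{\sigma^4}.
\]
Then, for $1\le k\le m$ and $x>0$,
\[
\Prob\left\{\left|\Psi\Bigl(\frac{\Delta_{(k)}}{\sqrt v}\Bigr)-\frac km\right|>x\right\}
\le\frac{2\delta^2}{x^2}.
\]
\end{lemma}

Appendix~\ref{app:radius} contains the proof. The three terms of $\delta$ account for the finite calibration sample, the shared readout error, and the spread of the mixture, in that order.

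\subsection{Quadratic NGRC Features}

Define
\[
P_n=\frac{\sigma^2}{n}\tr(\Sigma A),\qquad
T_n=\frac{s_p^2\lambda^2}{p}\tr(\Sigma A^2)+\frac{\sigma^2}{n}\tr(\Sigma ASA).
\]
With $F_\gamma^{\mathrm{MP}}$ the Marchenko--Pastur law of ratio $\gamma$, let $I_j=\int(x+\lambda)^{-j}\,dF_\gamma^{\mathrm{MP}}(x)$ for $j=1,2$, and let $J=I_1-\lambda I_2$.

\begin{theorem}[Quadratic-NGRC width approximation]\label{thm:main}
In the model of Section~\ref{sec:method}, let $p/n\to\gamma\in(0,\infty)$ and $m\to\infty$. Then
\begin{align}
\frac{W_{B,n}(r_*)^2}{4z^2}&=\sigma^2+P_n+\OP(n^{-1/4}),\label{eq:bayes}\\
\frac{W_{C,n}^2}{4z^2}&=\sigma^2+T_n+\OP(n^{-1/2}+m^{-1/2}),\label{eq:conformal}\\
\frac{W_{B,n}(r_*)^2-W_{C,n}^2}{4z^2}
&=\Bigl(\frac{\sigma^2\lambda}{n}-\frac{s_p^2\lambda^2}{p}\Bigr)\tr(\Sigma A^2)
+\OP(n^{-1/4}+m^{-1/2}).\label{eq:difference}
\end{align}
If also $\Sigma=I_p$ and $s_p^2\to s^2$, then
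\begin{equation}\label{eq:limits}
\frac{W_{B,n}(r_*)^2}{4z^2}\toP\sigma^2(1+\gamma I_1),
\qquad
\frac{W_{C,n}^2}{4z^2}\toP\sigma^2(1+\gamma J)+s^2\lambda^2I_2 .
\end{equation}
In that case $W_{B,n}(r_*)^2-W_{C,n}^2\toP4z^2\lambda I_2(\sigma^2\gamma-s^2\lambda)$. The limiting Bayesian width is thus larger than, equal to, or smaller than the limiting conformal width according as $\sigma^2\gamma-s^2\lambda$ is positive, zero, or negative.
\end{theorem}

The theorem is proved in Appendix~\ref{app:quadratic}. It contains every assertion of \cite[Theorem~3]{PBW2026}, where the remainder in \eqref{eq:conformal} is $\OP(n^{-1/4}+m^{-1/2})$.

\paragraph{Why the conformal error is smaller.}
Each width is governed by a quadratic form whose standard deviation is $O(n^{-1/4})$. The Bayesian width evaluates its form at one test feature. The distribution of the conformal scores averages over features, so the first-order fluctuation cancels and only the variance, which is $O(n^{-1/2})$, remains.

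\paragraph{Other feature maps.}
The quadratic structure is used only to bound variances of quadratic forms. Suppose instead that $r$ is any feature vector with $\E rr^\top=\Sigma$, $\|\Sigma\|_{\op}\le L$, and
\begin{equation}\label{eq:eta}
\Var(r^\top Br)\le\eta_n^2\,n^2\|B\|_{\op}^2
\quad\text{for all symmetric }B,
\qquad \eta_n\to0 .
\end{equation}
The same proof gives \eqref{eq:bayes} with remainder $\OP(\eta_n)$, \eqref{eq:conformal} with remainder $\OP(\eta_n^2+n^{-1/2}+m^{-1/2})$, and the isotropic limits \eqref{eq:limits}.

\subsection{Gaussian Features and a Deterministic Readout}

A residual is also a Gaussian scale mixture when the features are Gaussian, as one sees by conditioning on $e$. Lemma~\ref{lem:radius} therefore recovers \cite[Theorem~2 and Corollary~3]{PBW2026} as well. Put $B_n=\lambda^2w_0^\top A\Sigma Aw_0$ and $V_n=\sigma^2\tr(\Sigma ASA)/n$.

\begin{corollary}[Gaussian finite-trace comparison]\label{cor:gaussian}
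Modify the model of Section~\ref{subsec:model} so that $w_0$ is deterministic, the law of $R$ is arbitrary, and the calibration and test features are $N(0,\Sigma)$. If $\|w_0\|$ and $p/n$ are bounded and $m\to\infty$, then
\[
\frac{W_{B,n}(r_*)^2}{4z^2}=\sigma^2+P_n+\OP(n^{-1/2}),\qquad
\frac{W_{C,n}^2}{4z^2}=\sigma^2+B_n+V_n+\OP(n^{-1/2}+m^{-1/2}).
\]
If also $\Sigma=I_p$, the rows of $R$ are i.i.d.\ $N(0,I_p)$, $p/n\to\gamma\in(0,\infty)$, and $\|w_0\|^2\to s^2$, then \eqref{eq:limits} holds.
\end{corollary}

See Appendix~\ref{app:gaussian} for the proof. Theorem~\ref{thm:main} does not depend on this corollary.

\paragraph{Limitations.}
The argument needs the residual to be an exact Gaussian scale mixture. This can fail when quadratic features are combined with a deterministic readout, so we do not recover the separate extension in \cite[Corollary~2]{PBW2026}, which assumes a diffuseness condition. We also do not revisit the fixed-dimensional and mixing results of that paper.

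\section{Conclusion}

In the random-effects model, the Bayesian and conformal widths for quadratic NGRC both reduce to the concentration of a quadratic form in a fresh feature vector. The relevant matrix is the posterior covariance for the first interval and the actual covariance of the readout error for the second. Gaussianity of the residuals comes from the readout error, so no limit theorem for polynomials is needed. The resulting proof is shorter, gives a smaller conformal error term, and applies to any feature map satisfying \eqref{eq:eta}. A natural next question is whether the same conditioning can handle overlapping delay windows, where the features are dependent across time but the readout error is still conditionally Gaussian in a model with exogenous features.

\appendix

\section{Proofs and Technical Results}

\subsection{Background on Standard Technical Tools}

We quote two textbook facts.

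\paragraph{Gaussian Poincar\'e inequality.}
If $\xi$ is a standard Gaussian vector and $f$ is continuously differentiable, then $\Var f(\xi)\le\E\|\nabla f(\xi)\|^2$ \cite[Theorem~3.20]{BLM2013}.

\paragraph{The Marchenko--Pastur integral.}
For all $\gamma,\lambda>0$, the number $u=\gamma I_1$ satisfies
\begin{equation}\label{eq:mp}
\lambda u+\frac{u}{1+u}=\gamma
\end{equation}
\cite[Section~3.3]{BaiSilverstein2010}. This is the evaluation of a deterministic integral, and we use it only to identify a limit.

\subsection{Proof of Lemma~\ref{lem:radius}}\label{app:radius}

\begin{proof}
Fix $t\ge0$ and write $e=b+C^{1/2}\xi$ with $\xi$ standard Gaussian. Let
\[
\widehat F(t)=\frac1m\sum_{i=1}^m\mathbf 1\{\Delta_i\le t\},\qquad
f(\xi)=\Prob(\Delta_1\le t\mid\xi),\qquad
H(u)=\Psi(t/\sqrt u).
\]
We compare $\widehat F(t)$ with $f(\xi)$, then $f(\xi)$ with its mean, and then that mean with $H(v)$.

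Given $\xi$, the indicators are i.i.d.\ with mean $f(\xi)$. Hence $\E\{\widehat F(t)-f(\xi)\}^2\le1/m$.

Next, $f(\xi)=\E[h(r_1^\top e)\mid\xi]$, where $h(a)=\Phi\bigl(\frac{t-a}\sigma\bigr)-\Phi\bigl(\frac{-t-a}\sigma\bigr)$ has $|h'|\le1/\sigma$. By dominated convergence $f$ is continuously differentiable, and its derivative along a unit vector $\theta$ has absolute value at most $\sigma^{-1}\E|r_1^\top C^{1/2}\theta|\le\sigma^{-1}\sqrt{L\|C\|_{\op}}$. The Poincar\'e inequality gives $\Var f(\xi)\le L\|C\|_{\op}/\sigma^2$.

Finally, $\E f(\xi)=\E H(U)$ by the mixture assumption. With $a=t/\sqrt u$,
\[
H''(u)=\frac{(3a-a^3)\Phi'(a)}{2u^2}.
\]
Both $3a\Phi'(a)$ and $a^3\Phi'(a)$ lie in $[0,1]$, so $|H''|\le\sigma^{-4}$ on $[\sigma^2,\infty)$. In the Taylor expansion of $H(U)$ at $v=\E U$, the linear term has mean zero. Therefore $|\E f(\xi)-H(v)|\le\Var(U)/\sigma^4$.

The triangle inequality in $L^2$ and Chebyshev's inequality now give
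\begin{equation}\label{eq:cheb}
\Prob\bigl\{|\widehat F(t)-\Psi(t/\sqrt v)|\ge x\bigr\}\le\delta^2/x^2
\qquad\text{for every }t\ge0 .
\end{equation}
Define $t_\pm$ by $\Psi(t_\pm/\sqrt v)=k/m\pm x$. If one of these levels lies outside $(0,1)$, the corresponding tail event in the lemma is empty and can be ignored. The event $\Delta_{(k)}>t_+$ forces $\widehat F(t_+)<k/m$, and the event $\Delta_{(k)}<t_-$ forces $\widehat F(t_-)\ge k/m$. By \eqref{eq:cheb}, each has probability at most $\delta^2/x^2$.
\end{proof}

\subsection{Proofs for the Quadratic NGRC Results}\label{app:quadratic}

\subsubsection{Quadratic-Form Concentration}

The next bound and its proof are the part of \cite[Lemma~4]{PBW2026} that we retain.

\begin{lemma}\label{lem:form}
For $r=\Sigma^{1/2}\phi_d(G)$ and symmetric $B$, we have $\Var(r^\top Br)\le72L^2d^3\|B\|_{\op}^2$.
\end{lemma}

\begin{proof}
Put $K=\Sigma^{1/2}B\Sigma^{1/2}$. Expanding the Frobenius norm gives $\|\phi_d(g)\|^2=(\|g\|^4+d)/2$. The derivative $D\phi_d(g)$ sends $h$ to $\bigl(h,\svec(gh^\top+hg^\top)/\sqrt2\bigr)$, so $\|D\phi_d(g)\|_{\op}^2\le1+2\|g\|^2$. The gradient of $\phi_d^\top K\phi_d$ is $2(D\phi_d)^\top K\phi_d$. By the Poincar\'e inequality,
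\[
\Var(r^\top Br)\le2\|K\|_{\op}^2\,\E\bigl[(1+2\|G\|^2)(\|G\|^4+d)\bigr]\le72d^3\|K\|_{\op}^2,
\]
where we used $\E\|G\|^4\le3d^2$ and $\E\|G\|^6\le15d^3$. Also $\|K\|_{\op}\le L\|B\|_{\op}$.
\end{proof}

Since $d^2\le2p=O(n)$, the quadratic features satisfy \eqref{eq:eta} with $\eta_n=O(n^{-1/4})$.

\subsubsection{Isotropic Resolvent Traces}

\begin{lemma}\label{lem:trace}
Suppose that the rows $x_1,\dots,x_n$ of $R$ are i.i.d., have $\E x_1x_1^\top=I_p$, and satisfy \eqref{eq:eta}. If $p/n\to\gamma\in(0,\infty)$, then $p^{-1}\tr A^j\toP I_j$ for $j=1,2$.
\end{lemma}

\begin{proof}
Let $u_n=n^{-1}\tr A$, $A_i=(S-x_ix_i^\top/n+\lambda I_p)^{-1}$, and $q_i=x_i^\top A_ix_i/n$. The Sherman--Morrison identity $A=A_i-A_ix_ix_i^\top A_i/\{n(1+q_i)\}$ and the bound $\|A_i\|_{\op}\le1/\lambda$ give
\[
\frac1nx_i^\top Ax_i=\frac{q_i}{1+q_i},\qquad
0\le\tr A_i-\tr A\le\frac1\lambda .
\]
As $A_i$ is independent of $x_i$, condition \eqref{eq:eta} yields $\E|q_i-u_n|\le(\eta_n+n^{-1})/\lambda$. Take the trace of $I_p=\lambda A+AS$ and use that $q\mapsto q/(1+q)$ is $1$-Lipschitz on $[0,\infty)$:
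\[
\frac pn=\lambda u_n+\frac1n\sum_{i=1}^n\frac{q_i}{1+q_i}
=\lambda u_n+\frac{u_n}{1+u_n}+o_{\Prob}(1).
\]
The map $u\mapsto\lambda u+u/(1+u)$ has slope at least $\lambda$ on $[0,\infty)$. Comparison with \eqref{eq:mp} gives $u_n\toP\gamma I_1$, which is the case $j=1$ for every $\lambda>0$.

For $x\ge0$ and $h>0$, the difference quotient $h^{-1}\{(x+\lambda)^{-1}-(x+\lambda+h)^{-1}\}$ is within $h/\lambda^3$ of $(x+\lambda)^{-2}$. Applying the case $j=1$ at $\lambda$ and $\lambda+h$, and then letting $h\downarrow0$, gives the case $j=2$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Condition on $R$; the constants in all $O(\cdot)$ bounds below do not depend on $R$. Set
\[
M=\frac{\sigma^2}{n}A,\qquad
C=\frac{s_p^2\lambda^2}{p}A^2+\frac{\sigma^2}{n}ASA .
\]
Since $e=\lambda Aw_0-AR^\top\varepsilon/n$, we have $e\mid R\sim N(0,C)$. The matrices $A$ and $ASA$ have norm at most $1/\lambda$, so $M$ and $C$ have norm $O(1/n)$. For a fresh feature $r$, the forms $r^\top Mr$ and $r^\top Cr$ have conditional means $\tr(\Sigma M)=P_n$ and $\tr(\Sigma C)=T_n=O(1)$. By Lemma~\ref{lem:form}, both have conditional variance $O(d^3/n^2)=O(n^{-1/2})$.

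For the Bayesian width, $W_{B,n}(r_*)^2/(4z^2)=\sigma^2+r_*^\top Mr_*$, so \eqref{eq:bayes} is Chebyshev's inequality.

For the conformal width, note that
\[
r_1^\top e+\nu_1\mid R,r_1\;\sim\;N(0,U),\qquad U=\sigma^2+r_1^\top Cr_1 .
\]
Thus Lemma~\ref{lem:radius} applies given $R$, with $v=\sigma^2+T_n$ and $\delta=O(n^{-1/2}+m^{-1/2})$. For large $m$ we have $k_m\le m$ and $|k_m/m-(1-\alpha)|\le2/m$. Averaging the bound of the lemma over $R$ gives
\[
\Psi\Bigl(\frac{W_{C,n}}{2\sqrt v}\Bigr)=1-\alpha+\OP(n^{-1/2}+m^{-1/2}).
\]
Because $\Psi^{-1}$ is smooth near $1-\alpha$, it follows that $W_{C,n}/(2\sqrt v)=z+\OP(n^{-1/2}+m^{-1/2})$. Squaring and using $v=O(1)$ proves \eqref{eq:conformal}.

The identity $ASA=A-\lambda A^2$ gives $M-C=(\sigma^2\lambda/n-s_p^2\lambda^2/p)A^2$, and hence \eqref{eq:difference}. When $\Sigma=I_p$ and $s_p^2\to s^2$, the same identity and Lemma~\ref{lem:trace} give $P_n\toP\sigma^2\gamma I_1$ and $T_n\toP s^2\lambda^2I_2+\sigma^2\gamma J$. This proves \eqref{eq:limits}. The two limits differ by $\lambda I_2(\sigma^2\gamma-s^2\lambda)$, and $I_2>0$, which gives the stated ordering.
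\end{proof}

\subsection{Proof of Corollary~\ref{cor:gaussian}}\label{app:gaussian}

\begin{proof}
For $r\sim N(0,\Sigma)$ and symmetric $B$, the Poincar\'e inequality gives
\begin{equation}\label{eq:gaussform}
\Var(r^\top Br)\le4pL^2\|B\|_{\op}^2 .
\end{equation}
Taking $B=\sigma^2A/n$ given $R$ proves the Bayesian expansion.

Given $R$, we now have $e\sim N(b,C)$ with $b=\lambda Aw_0$ and $C=\sigma^2ASA/n$. Here $\|b\|\le\|w_0\|$ and $\|C\|_{\op}=O(1/n)$. Given $R$ and $e$, the residual $r_1^\top e+\nu_1$ is $N(0,U)$ with $U=\sigma^2+e^\top\Sigma e$. We have $\E(U\mid R)=\sigma^2+B_n+V_n=O(1)$, and the Poincar\'e inequality gives
\[
\Var(U\mid R)\le4L^2\|C\|_{\op}\bigl(\|b\|^2+\tr C\bigr)=O(1/n).
\]
Lemma~\ref{lem:radius} yields the conformal expansion exactly as in the preceding proof.

In the isotropic case, \eqref{eq:gaussform} verifies \eqref{eq:eta}, so Lemma~\ref{lem:trace} gives $P_n\toP\sigma^2\gamma I_1$ and $V_n\toP\sigma^2\gamma J$. By rotation invariance of the design, $B_n$ has the law of $\lambda^2\|w_0\|^2g^\top A^2g/\|g\|^2$, where $g\sim N(0,I_p)$ is independent of $R$. By \eqref{eq:gaussform} and Lemma~\ref{lem:trace}, $g^\top A^2g/p\toP I_2$ and $\|g\|^2/p\toP1$. Hence $B_n\toP s^2\lambda^2I_2$, and \eqref{eq:limits} follows.
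\end{proof}

\end{document}
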